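# Bayesian overfitted mixtures: all-or-nothing emptying for multinomial processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overfitted mixtures are given more components than needed, in the hope that the posterior will empty the extra ones. This is understood for Dirichlet weights, but the existing theory does not cover the finite-dimensional, or multinomial, versions of other Bayesian nonparametric priors. We prove a dichotomy for Gibbs-type multinomial processes and for normalized infinitely divisible multinomial processes with unimodal jumps. Either all extra weights vanish, or all remain of order one and the extra components merge with true ones. Two explicit integrals decide which happens. With $K$ components, $K_0$ true ones, and a second-order identifiable kernel with $d$ parameters, the Pitman–Yor multinomial process empties if and only if $\alpha+\sigma K_0\le d(K-K_0)/2$. The normalized generalized gamma multinomial process never empties. We also find the limiting posterior below, at and above the Pitman–Yor threshold.

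**Keywords:** Finite mixtures; Gibbs-type process; Phase transition; Pitman–Yor multinomial process

## 1 Introduction

**Motivation.** A mixture model describes a heterogeneous population by a density
$$
f_G(x)=\sum_{j=1}^K w_jf(x\mid\theta_j),\qquad G=\sum_{j=1}^Kw_j\delta_{\theta_j},\qquad \theta_j\in\mathbb R^d .
$$
When the true number of components $K_0$ is unknown, it is common to fix a generous $K$. The $m=K-K_0$ extra components can then be *emptied*, by receiving vanishing weights, or *merged*, by sitting on top of true components. Both give the right density, but merging divides a true population among several large clusters. The prior decides between the two, even asymptotically.

**Multinomial processes.** A Bayesian nonparametric prior becomes a $K$-component prior when its base measure is replaced by the uniform distribution on $K$ random atoms. This gives the Dirichlet multinomial process (DMP) and the Pitman–Yor multinomial process (PYM; Lijoi et al., 2020). It also gives the normalized infinitely divisible multinomial processes (NIDM; Lijoi et al., 2024), which include the normalized generalized gamma multinomial process (NGGM).

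Alamichel et al. (2022) show that the posterior number of clusters is inconsistent for the DMP, PYM and NGGM, and they consider emptying as a remedy. They check that the emptying theorem of Rousseau and Mengersen (2011) covers the DMP. They also find that it gives no guarantee for the PYM: for $\sigma=1/2$, the weight density is not comparable to a product of powers near the boundary of the simplex.

This suggests a question. *How many of its extra components does a multinomial process empty?* Since small weights are strongly dependent under these priors, any number between $0$ and $m$ is conceivable.

**Known asymptotic results.** For Dirichlet-like weights with parameter $a$, Rousseau and Mengersen (2011) locate the transition at $a=d/2$, with bounds up to logarithmic factors. Chen (1995), Nguyen (2013) and Ho and Nguyen (2016) give rates near $n^{-1/4}$ for the mixing measure, which do not distinguish the two behaviours. Singular learning theory (Watanabe, 2009) describes marginal likelihoods under analytic assumptions.

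More recently, Ascolani (2026) proves emptying at rate $n^{-1/2+o(1)}$ for Dirichlet process location mixtures. Pham et al. (2026) obtain weak limits for variational approximations with Dirichlet weights, for which the threshold is $(d+1)/2$. We know of no emptying or merging theorem for the PYM or the NGGM.

**Contributions and outline.** Our results are summarized in Table 1.

- We show that the number of emptied components is either $0$ or $m$, and give a necessary and sufficient criterion (Propositions 1 and 2).
- We find the limiting posterior of the weights whenever merging occurs (Proposition 3).
- For the PYM we find exact rates and limits below and at the threshold (Proposition 4). We also explain why the threshold is discontinuous at $\sigma=0$ (Proposition 5).

*Table 1. Emptying of the $m=K-K_0$ extra components under Conditions 1–3. When the criterion fails, all of them merge. [RM11] is Rousseau and Mengersen (2011) and [ABAK22] is Alamichel et al. (2022).*

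| Prior | Previously known | Empties if and only if |
|---|---|---|
| DMP | cases $\alpha/K\ne d/2$ [RM11] | $\alpha/K\le d/2$ |
| PYM, $\sigma>0$ | [RM11] does not apply [ABAK22] | $\alpha+\sigma K_0\le dm/2$ |
| NGGM, $\sigma,\beta>0$ | – | never |
| Gibbs-type multinomial | – | $\int_1^\infty t^{dm/2-\sigma K_0-1}h(t)\,dt=\infty$ |
| NIDM | – | one of the integrals (2) diverges |

Section 2 presents the models. Section 3 contains the dichotomy and Section 4 the limit theorems. An example follows in Section 5, and all proofs are in the appendices.

## 2 Bayesian overfitted mixtures and mixing measures

We first state the conditions on the kernel, then write all the priors in a common form, and finally define emptying and merging.

### 2.1 Model and kernel

The data $X_{1:n}$ are i.i.d. from $f_0=f_{G_0}$, where $G_0=\sum_{i\le K_0}w_i^0\delta_{\theta_i^0}$ has positive weights and distinct atoms. The number $K>K_0$ is fixed. We write $r=K_0(d+1)-1$ for the dimension of the exact-fitted model. Under the prior $\Pi$, the atoms are i.i.d. with density $p$ on $\Theta$, independently of the weights. The marginal likelihood ratio is $Z_n=\int\prod_{l\le n}(f_G/f_0)(X_l)\,d\Pi$.

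**Condition 1 (Regularity).** The set $\Theta\subset\mathbb R^d$ is compact and convex, the $\theta_i^0$ are interior points, and $p$ is continuous and positive. The kernel is positive and $C^3$ in $\theta$ on a neighbourhood of $\Theta$. The function $F(x)=\max_{|\iota|\le3}\sup_{\theta\in\Theta}|\partial_\theta^\iota f(x\mid\theta)|/f_0(x)$ belongs to $L^2(f_0)$.

**Condition 2 (Second-order identifiability).** At any finite set of distinct points of $\Theta$, the kernel and its distinct partial derivatives of order at most two are linearly independent.

These conditions hold, for instance, for Gaussian kernels with known covariance and for Poisson kernels with $\Theta\subset(0,\infty)$.

### 2.2 Multinomial processes

We take $w_j=J_j/T$ with $T=J_1+\dots+J_K$, where the positive jumps $J_j$ have joint probability density $h(y_1+\dots+y_K)\prod_jg(y_j)$. Here $g$ is a probability density and $h\ge0$. The weights then have density
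$$
q(w)=\int_0^\infty t^{K-1}h(t)\prod_{j=1}^Kg(tw_j)\,dt.\tag{1}
$$

**Normalized infinitely divisible multinomial processes.** Here $h\equiv1$, and $g$ has Laplace transform $e^{-\psi(\lambda)/K}$ with $\psi(\lambda)=\int_0^\infty(1-e^{-\lambda s})\rho(s)\,ds$. For the DMP, $g$ is the $\mathrm{Gamma}(\alpha/K,1)$ density.

**Gibbs-type multinomial processes.** A Gibbs-type process with index $\sigma\in(0,1)$ and tilting function $h$ is obtained by tilting a $\sigma$-stable subordinator by a function of its total mass, and then normalizing (Gnedin and Pitman, 2006). Its multinomial version uses the increments over $K$ equal intervals. After absorbing a scale factor into $h$, we may take $g$ to be the stable density with Laplace transform $e^{-\lambda^\sigma}$.

The PYM has $h(t)\propto t^{-\alpha}$ with $\alpha>-\sigma$. We denote its law by $\mathrm{PYM}_K(\sigma,\alpha)$. The NGGM has $h(t)\propto e^{-\beta t}$.

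The stable density is positive and continuous. It vanishes faster than any power at $0$, and $g(y)\sim c_\sigma y^{-1-\sigma}$ at infinity (Zolotarev, 1986).

**Condition 3 (Prior).** One of the following holds.

- (N) $h\equiv1$, and $g$ is positive, continuous and unimodal on $(0,\infty)$, possibly with mode $0$.
- (G) $g$ is the $\sigma$-stable density, and $\int_0^1t^Nh(t)\,dt<\infty$ for some $N$.

No smoothness or tail regularity of $h$ is assumed.

### 2.3 Emptying and merging

Let $\Delta(\theta)=\min_i|\theta-\theta_i^0|$. Let $V_1,\dots,V_{K_0}$ be the Voronoi cells of the true atoms, with ties broken by a fixed rule. We will see that every cell is occupied with posterior probability tending to one.

The heaviest atom in $V_i$ is called its *leader*, and the other $m$ atoms are *extra*. Unless stated otherwise, the leader of $V_i$ receives label $i$, and the extra atoms receive the labels $j>K_0$ in random order.

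We write $Y_n\asymp_\Pi a_n$ if $\Pi(a_n/M_n\le Y_n\le M_na_n\mid X_{1:n})\to1$ in probability for every $M_n\to\infty$. For functions of the data alone we write $\asymp_P$. Weak convergence of a posterior means that posterior expectations of bounded continuous functions converge in probability.

The posterior **empties** if $\sum_{j>K_0}w_j\to0$ in posterior probability. It **merges** if, for every $j\le K$, we have $w_j\asymp_\Pi1$ and $\Delta(\theta_j)\to0$ in posterior probability.

## 3 Emptying and merging results

We recall the Dirichlet result for comparison and then state the general criterion.

### 3.1 Theorem of Rousseau and Mengersen (2011)

**Theorem 1 (Rousseau and Mengersen, 2011, symmetric case).** *Suppose that $q(w)=C(w)\prod_jw_j^{a-1}$, with $C$ continuous and bounded away from $0$ and $\infty$, and that their regularity assumptions hold. If $a<d/2$, the sum of the $m$ smallest weights is a posteriori at most of order $n^{-1/2}$ times a power of $\log n$. If $a>d/2$, it is at least of the order of a negative power of $\log n$.*

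This threshold does not depend on $K_0$. Our proofs do not use Theorem 1.

### 3.2 Dichotomy for multinomial processes

Define
$$
I_0=\int_0^\infty y^{-d/2}g(y)\,dy,\qquad I_\infty=\int_1^\infty t^{dm/2+K_0-1}g(t)^{K_0}h(t)\,dt.\tag{2}
$$
Also set $\nu(dt)=t^{K_0-1}g(t)^{K_0}h(t)\,dt$ and
$$
\varphi_n(t)=1+\int_0^\infty\Big(\frac1{\sqrt n}+\frac yt\Big)^{-d/2}g(y)\,dy,\qquad B_n=\int\varphi_n^m\,d\nu .
$$
Conditions 1–3 are assumed from now on, and $W_1$ is the Wasserstein distance of order one.

**Proposition 1 (All or nothing).** *We have $Z_n\asymp_Pn^{-r/2-dm/4}B_n$. Moreover:*

*(a) If $I_0$ and $I_\infty$ are both finite, the posterior merges and $W_1(G,G_0)\asymp_\Pi n^{-1/4}$.*

*(b) Otherwise the posterior empties, and $n^{1/4}W_1(G,G_0)\to0$ in posterior probability.*

**Proposition 2 (Explicit criteria).** *Let $0<\sigma<1$.*

*(a) A Gibbs-type multinomial process empties if and only if $\int_1^\infty t^{dm/2-\sigma K_0-1}h(t)\,dt=\infty$. If $dm/2\le\sigma(K_0-1)$, it merges for every $h$.*

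*(b) The PYM empties if and only if $\alpha+\sigma K_0\le dm/2$.*

*(c) The NGGM with $\beta>0$ merges for all $K>K_0$ and all $d$.*

*(d) An NIDM with $\int_1^\infty s^{dm/2}\rho(s)\,ds<\infty$ empties if and only if $\int_1^\infty\lambda^{d/2-1}e^{-\psi(\lambda)/K}d\lambda=\infty$. In particular, the DMP empties if and only if $\alpha/K\le d/2$.*

The proofs are in Appendix A. They start from the volume count behind Theorem 1: an atom of weight $w$ may lie within about $(\sqrt n\,w)^{-1/2}$ of a true atom. The posterior therefore rewards each extra weight by a factor $(n^{-1/2}+w)^{-d/2}$.

The weight $J_j/T$ can be small for two reasons. Its own jump may be small, which is the Dirichlet mechanism and is measured by $I_0$. Alternatively, the $K_0$ leaders may have very large jumps, which is measured by $I_\infty$. For the PYM, leaders of size $t$ cost $t^{-\alpha-\sigma K_0}$ however many components they empty, while the reward is $t^{dm/2}$.

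Given $T$, the extra jumps are dominated by an i.i.d. family. Hölder's inequality then excludes partial emptying.

## 4 Limit results

We now describe the posterior more precisely, first under merging and then for the PYM under emptying.

### 4.1 Weights of merged components

Here we keep the original labels. An *allocation* is an ordered partition $A=(A_1,\dots,A_{K_0})$ of $\{1,\dots,K\}$ into nonempty sets. We identify it with the event that $\theta_j\in V_i$ for all $i$ and all $j\in A_i$. Let $\mathcal S_A$ be the set of weight vectors with $\sum_{j\in A_i}w_j=w_i^0$ for all $i$.

**Proposition 3 (Merging limit).** *Suppose $I_0+I_\infty<\infty$. Every allocation satisfies $\Pi(A\mid X_{1:n})\asymp_P1$. Given $A$, the posterior of $w$ converges weakly to the probability measure $\mu_A$ on $\mathcal S_A$ with density proportional to*
$$
q(w)\prod_{j=1}^Kw_j^{-d/2}.
$$

This limit is nonrandom and depends on the kernel only through $d$.

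### 4.2 Pitman–Yor multinomial process

Let $\tau=\alpha+\sigma K_0$, which is positive. Proposition 3 covers $\tau>dm/2$.

For the other cases, write $f_i=f(\cdot\mid\theta_i^0)$ for $i\ge1$. Let $S$ be the score vector of the exact-fitted model, with entries $(f_i-f_{K_0})/f_0$ for $i<K_0$ and $\nabla f_i/f_0$ for $i\le K_0$. Let $\|\cdot\|$ be the norm of $L^2(f_0)$ and $\mathbb G_n$ the empirical process. For a mixing measure $Q$, let $e_Q$ be the projection of $f_Q/f_0-1$ on the orthogonal complement of the entries of $S$.

**Proposition 4 (Emptying limits).** *Consider the PYM with $0<\sigma<1$.*

*(a) Let $\tau<dm/2$. Then every extra weight and $W_1(G,G_0)$ are $\asymp_\Pi n^{-1/2}$, and $Z_n\asymp_Pn^{-(r+\tau)/2}$. Write $\sum_{j>K_0}w_j\delta_{\theta_j}=zQ/\sqrt n$, with $Q$ a probability measure. The posterior of $(z,Q)$ is within $o_P(1)$, in total variation, of the probability measure proportional to*
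$$
z^{\tau-1}\exp\big\{z\,\mathbb G_ne_Q-\tfrac12z^2\|e_Q\|^2\big\}\,dz\;\mathrm{PYM}_m(\sigma,\tau)(dQ).
$$

*(b) Let $\tau=dm/2$. Then $Z_n\asymp_Pn^{-(r+\tau)/2}\log n$. The posterior of*
$$
\big(\log T/\log n,\;Tw_{K_0+1},\dots,Tw_K\big)
$$
*converges weakly to the law of independent variables $(U,Y_1,\dots,Y_m)$. Here $U$ is uniform on $(0,1/2)$, and each $Y_j$ has density $y^{-d/2}g(y)/I_0$.*

Below the threshold, the extra components thus form a smaller PYM, tilted by a Gaussian likelihood. At the threshold they vanish together at a rate $n^{-U+o(1)}$, with a single random exponent.

### 4.3 Small discount parameter

The PYM tends to the DMP as $\sigma\to0$. Yet its threshold for $\alpha$ tends to $dm/2$, whereas the DMP threshold is $dK/2$. The next result describes the window between them.

**Proposition 5 (Small discount).** *Fix $dm/2<\alpha<dK/2$ and an allocation $A$. Let $w$ follow the limit $\mu_A$ for $\mathrm{PYM}_K(\sigma,\alpha)$. As $\sigma\to0$, every extra weight satisfies*
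$$
w_j^{\,\sigma}\longrightarrow\frac{2\alpha-dm}{dK_0}\in(0,1)\qquad\text{in probability.}
$$

In this window the extra weights do not vanish with $n$. They settle at a level that is exponentially small in $1/\sigma$. Propositions 3–5 are proved in Appendix B.

## 5 Illustration

Consider bivariate Gaussian kernels with known covariance, so that $d=2$. Take $K=10$ and $\alpha=1$. Table 2 follows from Propositions 2 and 4.

*Table 2. Asymptotic behaviour of the extra components.*

| | $K_0\le5$ | $K_0=6$ | $7\le K_0\le9$ |
|---|---|---|---|
| DMP | emptied | emptied | emptied |
| PYM, $\sigma=1/2$ | emptied at rate $n^{-1/2}$ | emptied at rate $n^{-U+o(1)}$ | merged |
| NGGM | merged | merged | merged |

For $K_0\ge7$, no Gibbs-type multinomial process with $\sigma=1/2$ satisfying Condition 3 empties, although $K$ is a valid upper bound on $K_0$.

## 6 Discussion

For Dirichlet weights, a small hyperparameter and any strict upper bound on $K_0$ suffice for emptying. The PYM also needs enough spare components. It empties at the parametric rate exactly when
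$$
K>\Big(1+\frac{2\sigma}{d}\Big)K_0+\frac{2\alpha}{d}.
$$
Increasing $K$ can thus improve the $W_1$ rate from $n^{-1/4}$ to $n^{-1/2}$. For the NGGM no fixed $K$ helps, so discarding small weights cannot recover $K_0$ consistently. A merging step, as in the Merge-Truncate-Merge algorithm of Guha et al. (2021), is then needed.

Our results concern fixed $K$ and $G_0$, a compact parameter space and a well-specified kernel. Condition 2 excludes Gaussian kernels with both mean and covariance unknown, which are used in the simulations of Alamichel et al. (2022). For such kernels the extra atoms can compensate one another, and we do not know whether the all-or-nothing law persists.

## A Proofs of the results of Section 3

### A.1 The likelihood

This subsection uses standard arguments (Chen, 1995; Liu and Shao, 2003; Gassiat and van Handel, 2014). We give them in the form needed below. The device of choosing the heaviest atom near each true atom also appears in Pham et al. (2026).

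Put
$$
a_i=G(V_i)-w_i^0,\qquad b_i=\int_{V_i}(\theta-\theta_i^0)\,dG(\theta),\qquad a=(a_1,\dots,a_{K_0-1}),
$$
$$
u=(a,b_1,\dots,b_{K_0})\in\mathbb R^r,\qquad D=|u|+\sum_{j\le K}w_j\Delta(\theta_j)^2 .
$$
For $\theta_j\in V_i$, write $\theta_j=\theta_i^0+\Delta(\theta_j)\omega_j$ with $|\omega_j|=1$. Taylor's formula gives
$$
\frac{f_G}{f_0}-1=u\cdot S+\sum_{j\le K}w_j\Delta(\theta_j)^2R_j,\tag{3}
$$
where
$$
R_j=\frac1{f_0}\int_0^1(1-s)\,\omega_j^\top\nabla^2f\big(\cdot\mid\theta_i^0+s(\theta_j-\theta_i^0)\big)\,\omega_j\,ds .
$$

Let $\mathcal H$ be the class of functions $v\cdot S+\sum_{j\le K}c_jR_j$ with $c_j\ge0$ and $|v|+\sum_jc_j=1$. Here each $R_j$ ranges over all triples $(i,\theta_j,\omega_j)$ as above, with $\theta_j$ in the closure of $V_i$. By (3), the function $\xi_G=\sqrt n(f_G/f_0-1)$ is $\sqrt nD$ times an element of $\mathcal H$. Define
$$
\ell_n(G)=\sum_{l\le n}\log\frac{f_G}{f_0}(X_l),\qquad\Lambda_n(\xi)=\mathbb G_n\xi-\tfrac12\|\xi\|^2 .
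$$

**Lemma 1.** *(i) There are $c>0$ and $M_n=O_P(1)$ such that, with probability tending to one,*
$$
\ell_n(G)\le M_n-cnD^2\quad\text{for all }G,\qquad\Lambda_n(s\xi)\le M_n-cs^2\quad\text{for all }s\ge0,\ \xi\in\mathcal H .
$$
*(ii) For fixed $M$, the process $\Lambda_n$ is uniformly $O_P(1)$ and asymptotically $\|\cdot\|$-equicontinuous on $\{s\xi:0\le s\le M,\ \xi\in\mathcal H\}$. Moreover, $\sup_{\sqrt nD\le M}|\ell_n(G)-\Lambda_n(\xi_G)|=o_P(1)$.*

*Proof.* The class $\mathcal H$ has a compact finite-dimensional index set. Its envelope and its Lipschitz constant in the index are bounded by a multiple of $F$. Hence $\mathcal H$ is Donsker, and the classes $\{\xi^2\}$ and $\{\xi^2\wedge|\xi|\}$ are Glivenko–Cantelli (van der Vaart, 1998, Examples 19.7 and 19.8).

No element of $\mathcal H$ is zero. Indeed, suppose one is. If $\Delta(\theta_j)>0$, the coefficient of $f(\cdot\mid\theta_j)/f_0$ is at least $c_j/\Delta(\theta_j)^2$, so Condition 2 forces $c_j=0$. The remaining terms have $R_j=\omega_j^\top\nabla^2f_i\,\omega_j/(2f_0)$. Condition 2 then gives $v=0$ and $\sum c_j\omega_j\omega_j^\top=0$ in each cell. Taking traces gives $c_j=0$ for all $j$, a contradiction.

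By compactness, $\|\xi\|$ and $\int(\xi^2\wedge|\xi|)f_0$ are bounded away from zero on $\mathcal H$. Now $\log(1+x)\le x-(x^2\wedge|x|)/4$ for $x>-1$. Since $D$ is bounded and $\xi_G$ is centred, with probability tending to one,
$$
\ell_n(G)\le\sqrt nD\sup_{\mathcal H}|\mathbb G_n\xi|-2cnD^2\quad\text{for all }G.
$$
Completing the square proves the first bound in (i). The second follows in the same way.

The claims on $\Lambda_n$ in (ii) follow from the Donsker property. For the last claim, expand the logarithm to second order, using $\max_{l\le n}F(X_l)=o_P(\sqrt n)$ and the Glivenko–Cantelli property. ∎

From now on we work on events of arbitrarily high probability on which these $O_P(1)$ terms are bounded. The constants $c$ and $C$ may depend on that probability, but not on $n$.

### A.2 The total mass

Let $c_0=\min_iw_i^0/(2K)$. Let $\overline g(t)$ and $\underline g(t)$ be the supremum and infimum of $g$ on $[c_0t,t]$. Define $\overline\nu$ and $\underline\nu$ as $\nu$, with $\overline g$ and $\underline g$ in place of $g$. Thus $\underline\nu\le\nu\le\overline\nu$.

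**Lemma 2.** *These three measures are finite and nonzero. There is $C$ such that $\int\Phi\,d\overline\nu\le C\int\Phi\,d\underline\nu$ for every positive nondecreasing $\Phi$ with $t^{-dm/2}\Phi(t)$ nonincreasing.*

*Proof.* Fix $t_0\ge1$. In case (N), take it so large that $g$ is nonincreasing on $[c_0t_0,\infty)$.

We first check that $\overline\nu(0,t_0]<\infty$. In case (G) this follows from the decay of $g$ at zero. In case (N), either $g$ is bounded, or it is nonincreasing. In the latter case $yg(y)\le1$, so $t^{K_0-1}\overline g(t)^{K_0}\le Cg(c_0t)$.

Since $\underline g>0$, the measure $\underline\nu$ charges some $[t_1,\infty)$ with $0<t_1\le t_0$. On this set $\Phi\ge(t_1/t_0)^{dm/2}\Phi(t_0)$. Hence
$$
\int_0^{t_0}\Phi\,d\overline\nu\le C\Phi(t_0)\le C'\int\Phi\,d\underline\nu .
$$

Now consider $(t_0,\infty)$. In case (G), $\overline g\le C\underline g$ there. In case (N), $\overline g(t)=g(c_0t)$ and $\underline g(t)=g(t)$. The substitution $s=c_0t$ then gives
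$$
\int_{t_0}^\infty\Phi\,d\overline\nu\le C\int_{c_0t_0}^\infty\Phi\,d\nu\le C'\Phi(t_0)+C\int_{t_0}^\infty\Phi\,d\underline\nu .
$$
This proves the inequality.

Finally, $tg(t)$ is bounded on $[1,\infty)$, and $\int_1^\infty gh<\infty$. In case (G), the latter holds because $h$ is integrable against $g^{*K}$, which is a rescaled copy of $g$. So $\nu$ is finite, and taking $\Phi=1$ shows that $\overline\nu$ is finite. ∎

The lemma applies to $\Phi=\varphi_n^m$. The integrals of $\varphi_n^m$ against the three measures are therefore all comparable to $B_n$.

### A.3 A dominating measure

Let $E$ be the event that $G(V_i)\ge w_i^0/2$ for all $i$. On $E$, every leader has weight at least $c_0$. Outside $E$ we have $D\ge c$, so $E^c$ contributes at most $Ce^{-cn}$ to $Z_n$.

Let $E_0\subset E$ be the event that, in the original labels, atom $i$ leads $V_i$ for each $i$. By exchangeability, relabelling on $E$ amounts to restricting to $E_0$ and multiplying by $K!/m!$.

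On $E_0$ we use as coordinates $t=T$, the vector $u$, and the extra pairs $(y_j,\theta_j)$ with $y_j=tw_j$. The leaders are recovered from
$$
w_i=w_i^0+a_i-{\sum}'w_j,\qquad w_i(\theta_i-\theta_i^0)=b_i-{\sum}'w_j(\theta_j-\theta_i^0),\tag{4}
$$
where $\sum'$ runs over the extra atoms in $V_i$.

Passing from $(J_1,\dots,J_{K_0})$ to $(t,a)$ has Jacobian $t^{K_0-1}$. Passing from $\theta_i$ to $b_i$ has Jacobian $w_i^{-d}$. The prior density on $E_0$ is therefore
$$
h(t)\,t^{K_0-1}\prod_{i\le K_0}g(tw_i)\,p(\theta_i)\,w_i^{-d}\prod_{j>K_0}g(y_j)\,p(\theta_j).\tag{5}
$$
By Lemma 1(i), the measure $e^{\ell_n}d\Pi$ on $E_0$ is at most a constant times
$$
\overline\nu(dt)\;e^{-cn|u|^2}du\prod_{j>K_0}g(y_j)\,e^{-cn(y_j/t)^2\Delta(\theta_j)^4}\,dy_j\,d\theta_j .\tag{6}
$$
We regard (6) as a measure on $(0,\infty)\times\mathbb R^r\times(0,\infty)^m\times\Theta^m$. Let $Z_n^*$ be its mass and $\Pi_n^*$ its normalization.

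**Lemma 3.** *Both $Z_n$ and $Z_n^*$ are comparable to $n^{-r/2-dm/4}B_n$. Consequently, the relabelled posterior is at most $C\Pi_n^*$, up to a measure of vanishing mass.*

*Proof.* The set $\{\theta\in\Theta:\Delta(\theta)\le x\}$ has volume of order $(x\wedge1)^d$. Hence, uniformly in $s\ge0$,
$$
\int_\Theta e^{-cs^2\Delta(\theta)^4}d\theta\;\asymp\;\mathrm{vol}\{s\Delta^2\le1\}\;\asymp\;(1+s)^{-d/2}.\tag{7}
$$
Taking $s=\sqrt n\,y_j/t$ and using Lemma 2 gives $Z_n^*\le Cn^{-r/2-dm/4}B_n$. We also have $Z_n\le CZ_n^*+Ce^{-cn}$ and $B_n\ge B_1>0$. It remains to bound $Z_n$ from below.

Consider the set on which $|u|\le n^{-1/2}$ and all extra atoms satisfy $w_j\le c_0$ and $\sqrt n\,w_j\Delta(\theta_j)^2\le1$. For large $n$, (4) gives $c_0<w_i\le1$ and $|\theta_i-\theta_i^0|\le Cn^{-1/4}$ on this set. So it lies in $E_0$ and satisfies $\sqrt nD\le C$. By Lemma 1(ii), $e^{\ell_n}\ge c$ there. Then (5) and (7) yield
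$$
Z_n\ge cn^{-r/2-dm/4}\int H_n^m\,d\underline\nu,\qquad H_n(t)=\int_0^{c_0t}\Big(\frac1{\sqrt n}+\frac yt\Big)^{-d/2}g(y)\,dy .
$$
Now $\varphi_n\le H_n+1+c_0^{-d/2}$, the measure $\underline\nu$ is finite, and $\int H_n^md\underline\nu\ge\int H_1^md\underline\nu>0$. It follows that
$$
\int H_n^m\,d\underline\nu\ge c\int\varphi_n^m\,d\underline\nu\ge c'B_n .\qquad∎
$$

Under $\Pi_n^*$, the vector $\sqrt n\,u$ has a fixed Gaussian law. By (7), the law of $(t,y)$ is at most
$$
CB_n^{-1}\,\overline\nu(dt)\prod_{j>K_0}\Big(\frac1{\sqrt n}+\frac{y_j}t\Big)^{-d/2}g(y_j)\,dy_j .\tag{8}
$$
Given $(t,y)$, the atom $\theta_j$ has density proportional to the integrand in (7), with $s=\sqrt n\,w_j$. Rescaling around the true atoms shows that $(1+s)^{1/2}\Delta(\theta_j)$ is tight in $(0,\infty)$, uniformly in $s$. By Lemma 3, $\sqrt n\,u$ is therefore tight a posteriori, and
$$
(1+\sqrt n\,w_j)^{1/2}\Delta(\theta_j)\asymp_\Pi1\qquad(j>K_0).\tag{9}
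$$

We also have
$$
\max_{j>K_0}w_j\Delta(\theta_j)\le W_1(G,G_0)\le C\Big(|u|+\sum_{j>K_0}w_j\Delta(\theta_j)\Big).\tag{10}
$$
The lower bound holds because all mass must reach a true atom. For the upper bound, move each atom to its nearest true atom, control the leaders by (4), and then correct the masses $a_i$.

### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The order of $Z_n$ is given by Lemma 3. By monotone convergence,
$$
B_n\uparrow\int(1+I_0t^{d/2})^m\,\nu(dt).
$$
Since $\nu$ is finite and nonzero, this limit is finite exactly when $I_0$ and $I_\infty$ both are.

(a) The measure (8) is bounded, for every $n$, by a constant times
$$
t^{dm/2}\,\overline\nu(dt)\prod_{j>K_0}y_j^{-d/2}g(y_j)\,dy_j .\tag{11}
$$
This measure is finite, by Lemma 2 applied to $\Phi(t)=t^{dm/2}$. Hence $w_j=y_j/t\asymp_\Pi1$ for every extra atom. By (9), $\Delta(\theta_j)\asymp_\Pi n^{-1/4}$. By (4), the leaders also converge to the true atoms. The rate follows from (10).

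(b) Here $B_n\to\infty$. Fix $\eta>0$ and $j>K_0$. On $\{w_j>\eta\}$, the $j$th power factor in (8) is at most $\eta^{-d/2}$. Hölder's inequality for the finite measure $\overline\nu$, together with Lemma 2, gives
$$
\Pi_n^*(w_j>\eta)\le\frac{C\eta^{-d/2}}{B_n}\int\varphi_n^{m-1}d\overline\nu\le C'\eta^{-d/2}B_n^{-1/m}\longrightarrow0 .
$$
By Lemma 3, every extra weight vanishes a posteriori. By (9), $w_j\Delta(\theta_j)$ is at most of order $n^{-1/4}w_j^{1/2}$, and (10) concludes. ∎

*Proof of Proposition 2.* In case (G), $I_0<\infty$ and $g(t)\asymp t^{-1-\sigma}$ on $[1,\infty)$. So $I_\infty$ is comparable to the integral in (a). The proof of Lemma 2 showed that $\int_1^\infty t^{-1-\sigma}h(t)\,dt<\infty$. The integral in (a) is therefore finite whenever $dm/2-\sigma K_0\le-\sigma$. Substituting $h\propto t^{-\alpha}$ and $h\propto e^{-\beta t}$ gives (b) and (c).

In (d), an infinitely divisible law has a finite moment of a given positive order exactly when its Lévy measure does on $\{|s|>1\}$ (Sato, 1999, Theorem 25.3). Since $tg(t)$ is bounded on $[1,\infty)$, it follows that $I_\infty<\infty$. Finally,
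$$
\Gamma(d/2)\,I_0=\int_0^\infty\lambda^{d/2-1}e^{-\psi(\lambda)/K}d\lambda,
$$
and the DMP has $\psi(\lambda)=\alpha\log(1+\lambda)$. ∎

## B Proofs of the results of Section 4

### B.1 Integrating out the atoms

Given an allocation $A$, the vector $a$ is a function of $w$ alone. Define
$$
N_{n,A}(w)=n^{dK_0/2+dm/4}\prod_{j\le K}w_j^{d/2}\int_Ae^{\ell_n(G)}\prod_{j\le K}p(\theta_j)\,d\theta_j .
$$

**Lemma 4.** *On $E$ we have $N_{n,A}(w)\le Ce^{-cn|a|^2}$. There are random functions $\Gamma_{n,A}(v)\le Ce^{-c|v|^2}$ on $\mathbb R^{K_0-1}$, bounded below in probability on compact sets, such that*
$$
N_{n,A}(w)=\Gamma_{n,A}(\sqrt n\,a)+o_P(1).
$$
*For any fixed $M$ and any $L_n\to\infty$, this holds uniformly over $\sqrt n|a|\le M$ and $\sqrt n\min_jw_j\ge L_n$.*

*Proof.* For $j\in A_i$, set $x_j=\sqrt{w_j}\,(\theta_j-\theta_i^0)$. Apply to the list $(x_j)_{j\in A_i}$ an orthogonal matrix with first row $(\sqrt{w_j/G(V_i)})_{j\in A_i}$. The first new vector is $b_i/\sqrt{G(V_i)}$. Write the other $|A_i|-1$ vectors as $n^{-1/4}\zeta_{il}$, and put $\tilde b=\sqrt n\,b$. Then
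$$
d\theta=n^{-dK_0/2-dm/4}\prod_jw_j^{-d/2}\prod_iG(V_i)^{-d/2}\;d\tilde b\,d\zeta,\qquad\sqrt nD\ge|(\sqrt n\,a,\tilde b)|+|\zeta|^2 .
$$
Lemma 1(i) now gives the bound on $N_{n,A}$. It also shows that large values of $(\tilde b,\zeta)$ contribute uniformly little.

On a bounded set of $(\tilde b,\zeta)$, we have $|\theta_j-\theta_i^0|\le CL_n^{-1/2}$. Such a set therefore lies in the domain of integration for large $n$. By orthogonality,
$$
\sqrt n\sum_{j\in A_i}x_jx_j^\top=\sum_l\zeta_{il}\zeta_{il}^\top+O(n^{-1/2}).
$$
With $v=\sqrt n\,a$, it follows from (3) that $\|\xi_G-\xi^*\|\to0$ uniformly, where
$$
\xi^*=(v,\tilde b)\cdot S+\frac1{2f_0}\sum_{i,l}\zeta_{il}^\top\nabla^2f_i\,\zeta_{il}.
$$
The function $\xi^*$ is $|(v,\tilde b)|+|\zeta|^2$ times an element of $\mathcal H$, and it depends on $w$ only through $v$. Lemma 1 gives the remaining claims, with
$$
\Gamma_{n,A}(v)=\prod_i(w_i^0)^{-d/2}p(\theta_i^0)^{|A_i|}\int e^{\Lambda_n(\xi^*)}\,d\tilde b\,d\zeta .\qquad∎
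$$

### B.2 Proof of Proposition 3

Fix $A$ and a bounded continuous function $\chi$ of $w$. Split $A\cap E$ according to the labels of the leaders. On each piece use the coordinates $t$, $v=\sqrt n\,a$ and the extra jumps $y$. The piece contributes to $n^{r/2+dm/4}\int\chi\,e^{\ell_n}d\Pi$ the amount
$$
\int_{\text{piece}}\chi(w)\,N_{n,A}(w)\,h(t)\,t^{K_0-1}\prod_{j\le K}g(tw_j)\,w_j^{-d/2}\;dv\,dt\,dy .
$$
The integrand is bounded by $Ce^{-c|v|^2}$ times the density of the finite measure (11).

Fix $(v,t,y)$ and let $n\to\infty$. Then $w$ converges to the vector with $a=0$ and extra weights $y_j/t$. The indicator of the piece converges, except on a null set where the limit has tied weights. Where its limit is one, Lemma 4 gives $N_{n,A}(w)-\Gamma_{n,A}(v)\to0$ in probability, and the other factors converge by continuity.

Apply dominated convergence, substitute $y_j=tw_j$, and sum over the pieces. Using (1), we obtain
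$$
n^{r/2+dm/4}\int_A\chi\,e^{\ell_n}d\Pi=\Big(\int\Gamma_{n,A}\Big)\int_{\mathcal S_A}\chi(w)\,q(w)\prod_jw_j^{-d/2}\,dw+o_P(1).
$$
For $\chi=1$ the last integral is positive and finite. Also $\int\Gamma_{n,A}\asymp_P1$ and $Z_n\asymp_Pn^{-r/2-dm/4}$. Both claims follow by taking ratios. ∎

### B.3 Proof of Proposition 4

On $[1,\infty)$, both $\nu$ and $\overline\nu$ are comparable to $t^{-1-\tau}dt$. Moreover,
$$
2^{-d/2}\,\mathbf 1_{\{y\le1\}}\le\frac{(n^{-1/2}+y/t)^{-d/2}}{(t\wedge\sqrt n)^{d/2}}\le1+y^{-d/2}.
$$
Hence $B_n\asymp\int_1^\infty(t\wedge\sqrt n)^{dm/2}t^{-1-\tau}dt$. This is of order $n^{dm/4-\tau/2}$ in case (a) and $\log n$ in case (b), which gives the orders of $Z_n$. Furthermore, (8) is at most
$$
CB_n^{-1}(t\wedge\sqrt n)^{dm/2}\,\overline\nu(dt)\prod_{j>K_0}(1+y_j^{-d/2})\,g(y_j)\,dy_j .\tag{12}
$$
In both cases it follows that $y_j\asymp_\Pi1$.

**(a)** By (12), $T\asymp_\Pi\sqrt n$. The rates then follow from (9) and (10).

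Put $s=\sqrt n/t$ and, in this part, $v=\sqrt n\,u$. The posterior of $(s,v,y,\theta_{K_0+1:K})$ is tight in $(0,\infty)\times\mathbb R^r\times(0,\infty)^m\times\Theta^m$. On a compact subset, (4) gives $w_i=w_i^0+O(n^{-1/2})$ and $\theta_i=\theta_i^0+O(n^{-1/2})$ for the leaders. The subset therefore lies in $E_0$ for large $n$.

On this subset, $g(tw_i)\sim c_\sigma(tw_i^0)^{-1-\sigma}$ uniformly, and the remainder terms of the leaders contribute $O(n^{-1/2})$ to $\xi_G$. By (5) and Lemma 1(ii), the posterior density is proportional, up to a uniform factor $1+o_P(1)$, to
$$
s^{\tau-1}\prod_{j>K_0}g(y_j)\,p(\theta_j)\;\exp\Lambda_n\Big(v\cdot S+s\sum_{j>K_0}y_j\Delta(\theta_j)^2R_j\Big).\tag{13}
$$

By Lemma 1, the function (13) is bounded below on compact sets. On the whole space it is at most
$$
Cs^{\tau-1}e^{-c|v|^2}\prod_{j>K_0}g(y_j)\,e^{-cs^2y_j^2\Delta(\theta_j)^4}.
$$
This bound is integrable by (7), because $I_0<\infty$ and $\int_0^\infty s^{\tau-1}(1+s)^{-dm/2}ds<\infty$. So the normalization of (13) is also tight. Its total variation distance to the posterior is therefore $o_P(1)$.

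The function $\Delta(\theta_j)^2R_j$ differs from $f(\cdot\mid\theta_j)/f_0-1$ by a linear combination of the entries of $S$. Also, $\Lambda_n$ is additive over orthogonal functions. Translating $v$ and integrating it out thus replaces the exponential in (13) by a random constant times $e^{\Lambda_n(ze_Q)}$, where
$$
z=s\sum_{j>K_0}y_j,\qquad Q=\sum_{j>K_0}y_j\delta_{\theta_j}\Big/\sum_{j>K_0}y_j .
$$
Finally, $s^{\tau-1}ds=(\sum_jy_j)^{-\tau}z^{\tau-1}dz$. Up to a constant, $(\sum_jy_j)^{-\tau}\prod_jg(y_j)p(\theta_j)$ is the density that defines $\mathrm{PYM}_m(\sigma,\tau)$.

**(b)** By (12), the set
$$
\Omega_n=\big\{\log n\le t\le\sqrt n/\log^2n,\ \ (\log n)^{-1/2}\le y_j\le(\log n)^{1/2}\text{ for all }j>K_0\big\}
$$
has posterior probability tending to one. Indeed, the $y_j$ are tight, and the excluded values of $t$ have mass $O(\log\log n/\log n)$.

Let $v=\sqrt n\,a$. On $\Omega_n\cap\{|v|\le M\}$, the extra weights tend to zero and the weights of the leaders tend to $w_i^0$, uniformly. In addition, $\sqrt n\min_jw_j\ge(\log n)^{3/2}$ for large $n$.

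Apply Lemma 4 and sum over the allocations with $i\in A_i$ for all $i$. On this set, the posterior density of $(t,v,y)$ is proportional, up to a uniform factor $1+o_P(1)$, to
$$
\Big(\sum_A\Gamma_{n,A}(v)\Big)\,t^{-1-\tau}\prod_{j>K_0}\Big(\frac{y_j}{t}\Big)^{-d/2}g(y_j)=\Big(\sum_A\Gamma_{n,A}(v)\Big)\,\frac1t\prod_{j>K_0}y_j^{-d/2}g(y_j).
$$
This is a product density on a product set. Under it, $\log t/\log n$ is uniform on an interval tending to $(0,1/2)$. Since $v$ is tight a posteriori, letting $M\to\infty$ completes the proof. ∎

### B.4 Proof of Proposition 5

Put $s=\sigma/(1-\sigma)$. Kanter's (1975) representation states that $g(y)=\mathbb E\big[s\kappa\,y^{-1-s}e^{-\kappa y^{-s}}\big]$, where
$$
\kappa=\frac{\sin(\sigma\vartheta)^{s}\,\sin((1-\sigma)\vartheta)}{(\sin\vartheta)^{1+s}},\qquad\vartheta\text{ uniform on }(0,\pi).
$$
As $\sigma\to0$, $\kappa\to1$ almost surely. By concavity of the sine, $\kappa\ge(1-\sigma)\sigma^s$, and this lower bound also tends to one.

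Let $\kappa_1,\dots,\kappa_K$ be independent copies of $\kappa$, and set $L=\sum_j\kappa_jw_j^{-s}$. Integrating over $t$ in (1) gives
$$
q(w)\propto\prod_{j\le K}w_j^{-1}\;\mathbb E\Big[L^{-\alpha/s}\prod_{j\le K}\frac{\kappa_jw_j^{-s}}L\Big].
$$

By symmetry we may fix the labels of the leaders, whose weights lie in $[c_0,1]$. Use the coordinates $x_j=s\log(1/w_j)>0$ for the $m$ extra weights. In these coordinates, $\mu_A$ has unnormalized density
$$
k_s(x)=e^{d\sum_jx_j/(2s)}\prod_{\text{leaders}}w_i^{-1-d/2}\;\mathbb E\Big[L^{-\alpha/s}\prod_{j\le K}\frac{\kappa_jw_j^{-s}}L\Big]
$$
on the region where the leaders are heaviest in their cells. Define
$$
\Psi(x)=\alpha\log\Big(K_0+\sum_je^{x_j}\Big)-\frac d2\sum_jx_j .
$$

The product inside the expectation is at most one, and $L\ge(1-\sigma)\sigma^s(K_0+\sum_je^{x_j})$. Hence $k_s(x)\le e^{-(\Psi(x)-o(1))/s}$, uniformly on $(0,\infty)^m$.

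Conversely, any compact subset of $(0,\infty)^m$ lies in the region for small $s$. There $w_i^{-s}\to1$ for the leaders. Restrict the expectation to the event that all $\kappa_j\le1+\varepsilon$, whose probability tends to one. On this event the product inside the expectation is bounded below. Since $\varepsilon$ is arbitrary, $k_s(x)\ge e^{-(\Psi(x)+o(1))/s}$ uniformly on the compact subset.

The function $\Psi$ is strictly convex, and $\Psi(x)\ge(\alpha-dm/2)\max_jx_j$ on $[0,\infty)^m$. Its gradient vanishes at the point with all coordinates equal to
$$
x^*=\log\frac{dK_0}{2\alpha-dm},
$$
which is positive because $\alpha<dK/2$. The two bounds on $k_s$ show that the probability outside any neighbourhood of this point tends to zero. Hence $w_j^\sigma=e^{-(1-\sigma)x_j}\to e^{-x^*}$ in probability. ∎
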